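# Dominating Manipulations in Voting without a Secret Ballot

Claude

*Autonomous unpublished manuscript*

## Abstract

A *dominating manipulation* is a lie that never hurts a voter and sometimes helps her, given what she knows about the other votes. Many voting rules admit none when the other votes are secret. We ask whether secrecy is needed. In a *public protocol*, the chair questions the voters until all votes are known, and everyone hears every answer. The protocol is *immune* if no single voter ever has a dominating manipulation, even an adaptive one.

We assume $m\ge3$ alternatives, integer scores, and a fixed tie-breaking order. We show that Borda has an immune protocol whenever there are at least $3m^4$ voters. For all sufficiently large electorates, plurality and veto have none, and no scoring rule has one that asks only pairwise comparisons. For voting trees, comparisons suffice with three or more voters. Finally, for three alternatives and sufficiently many voters, the scoring rule $(s_1,s_2,s_3)$ has an immune protocol if and only if $0<s_1-s_2\le s_2-s_3$.

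## Introduction

With three or more alternatives, every onto, non-dictatorial voting rule can be manipulated by a voter who knows the other votes (Gibbard 1973; Satterthwaite 1975). Conitzer, Walsh, and Xia (2011) proposed ignorance as a defense. They showed that Borda, among other rules, admits no dominating manipulation when the manipulator knows nothing. They also showed that, for many rules, deciding whether one exists is NP-hard when she knows a partial order for each voter.

Many bodies, however, vote in public. If the voters read out their complete rankings in turn, then the last of them has complete information, and the defense is lost. But the chair need not ask for a whole ranking at once. She can collect part of each vote and return for the rest later.

In this paper, we ask which rules can be protected by the choice and order of the questions alone. The chair must get each voter to give up her profitable lies while they are still risky. Every answer she obtains, though, makes lying less risky for everyone else. Table 1 shows when she can succeed.

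| Rule | Pairwise comparisons | Arbitrary questions |
|---|---|---|
| Voting trees | Yes (Theorem 1) | Yes (Theorem 1) |
| Borda | No (Theorem 2) | Yes (Theorem 3) |
| Plurality, veto | No (Theorem 2) | No (Theorem 2) |
| Scoring rules, $m=3$ | No (Theorem 2) | Iff $0<s_1-s_2\le s_2-s_3$ (Theorem 4) |
| Other scoring rules | No (Theorem 2) | Open |

*Table 1: Existence of an immune public protocol, for $m\ge3$ and sufficiently many voters.*

Thus Borda, which is known for inviting strategic voting, can be run with nothing concealed. Each voter speaks at most twice. For three alternatives, Borda lies exactly on the boundary of the scoring rules that can be protected.

Our protocols are the fine elicitation trees of Conitzer and Sandholm (2002), who showed that elicitation can create new strategic opportunities, and avoided these by hiding information. The closest work is by Naamani-Dery et al. (2019). They elicit Borda votes by comparisons, tell the voters the current possible winners, and test empirically a chair who avoids manipulable queries when she can. Theorem 2 shows that when the answers themselves are public, no such chair can always succeed in large elections. Theorem 3 shows that other questions do succeed.

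Other work takes the manipulator's information as given. It may be a poll (Reijngoud and Endriss 2012; Endriss et al. 2016) or a number of complete votes (Hartman, Segal-Halevi, and Tao 2025; Yoshimura 2026). Kleiner and Moldovanu (2017) design binary agendas that make sincere voting an equilibrium for single-peaked preferences. Our Borda protocol builds on the result of Barbie, Puppe, and Tasnádi (2006) that Borda is strategy-proof on the cyclic shifts of one ranking. We place no restriction on preferences.

## Preliminaries

Let $\mathcal C$ be a set of $m\ge3$ alternatives. A *vote* is a linear order on $\mathcal C$, and a *profile* consists of $n$ votes. A *voting rule* $r$ maps profiles to alternatives. All ties are broken in a fixed order.

- A *scoring rule* is given by integers $s_1\ge\dots\ge s_m$ with $\Delta=s_1-s_m>0$. A vote $V$ gives $s(V,x)=s_j$ points to the alternative $x$ in position $j$, and the highest total $s(x)$ wins. *Borda* uses $(m-1,\dots,1,0)$, *plurality* uses $(1,0,\dots,0)$, and *veto* uses $(1,\dots,1,0)$.
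- A *voting tree* is a knockout tournament with one leaf per alternative, in which each match is decided by majority.

Under a scoring rule, $x$ *beats* $y$ if it has the higher score or wins the tie. It *barely beats* $y$ if one more point for $y$ would reverse this. The *spread* of a vector is its largest entry minus its smallest. When a voter with preferences $V$ votes $U$, we write $\delta(x)=s(U,x)-s(V,x)$.

## Manipulation in Public Protocols

**Definition 1.** A *public protocol* is a finite rooted tree. Each node carries sets $E_1,\dots,E_n$, where $E_i$ contains the votes consistent with voter $i$'s answers so far. At the root, each $E_i$ contains all votes. At an internal node, one voter $i$ picks a cell from a partition of $E_i$, and this cell replaces $E_i$. At a leaf, all sets are singletons, and $r$ is applied to the resulting profile.

Voter $i$'s information set at a node is $E_{-i}=\prod_{j\ne i}E_j$. An alternative is a *possible winner* there if it wins for some profile in $\prod_jE_j$. In a *comparison protocol*, every question asks which of two alternatives the voter prefers, so each $E_j$ is the set of extensions of a partial order.

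A *strategy* for $i$ at a node specifies her answers at that node and below it. It may therefore depend on what she hears later.

**Definition 2.** Suppose voter $i$ has preferences $V\in E_i$ at some node. A strategy there is a *dominating manipulation* if, whenever the others answer according to a profile $P\in E_{-i}$, it yields a winner that she likes at least as much as $r(P,V)$, and strictly more for some such $P$. A protocol is *immune* if there is no dominating manipulation for any node, voter, and preferences.

If the strategy answers according to a fixed vote $U$, this is the statement that $U$ *dominates* $V$ in the sense of Conitzer, Walsh, and Xia. Stopping a protocol once the winner is determined does not affect immunity.

A *lie* is a strategy, at a node where $i$ is asked, whose first answer is false. It is *useless* if it is better than the truth for no $P\in E_{-i}$. It is *risky* if it is worse for some $P\in E_{-i}$.

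**Lemma 1.** *If every lie is useless or risky, then the protocol is immune.*

**Proof.** Suppose a strategy gains against $P$. Let $h$ be the first node of that play at which it answers falsely. Its continuation from $h$ is a lie that is not useless, so it loses against some $P'$ in the information set at $h$. The original strategy reaches $h$ against $P'$, and so also loses. ∎

For a scoring rule, two votes are *equivalent* if they give every alternative the same score. Let $\bar E_i$ be the set of votes equivalent to a member of $E_i$.

**Lemma 2.** *Under a scoring rule, suppose that at some node $h$ there are $U,V\in\bar E_i$ such that $U$ dominates the true preferences $V$, given $E_{-i}$. Then the protocol is not immune.*

**Proof.** Take $U',V'\in E_i$ equivalent to $U,V$. Starting at the root, a voter with preferences $V$ answers according to $V'$, and switches to $U'$ if $h$ is reached. The winner is $r(P,U)$ if $P$ is in the information set at $h$, and $r(P,V)$ otherwise. ∎

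Our negative results all reach a node where some alternatives can no longer win. Fix a scoring rule and alternatives $a,b$, and let $D(V)=s(V,a)-s(V,b)$. Voter $i$ is *exposed* if $\bar E_i$ contains two votes that order $a,b$ in the same way but have different values of $D$. Let $e$ be the number of exposed voters, and let
$$F=\sum_i\max_{V\in E_i}D(V),\qquad F'=-\sum_i\min_{V\in E_i}D(V).$$

Then $F+F'\ge e$. None of these three numbers increases along a branch. One answer lowers $e$ by at most $1$, and lowers $F$ and $F'$ by at most $2\Delta$. At a leaf, $e=0$. At the root, $F=F'=n\Delta$, and $e=n$ because $\min(s_1-s_2,s_2-s_3)<\Delta$. Let $K=4\Delta^2+1$.

**Lemma 3.** *If at some node only $a$ and $b$ are possible winners and $e,F,F'\ge K$, then the protocol is not immune.*

**Proof.** Choose $2\Delta$ exposed voters. For each, take votes $V^-,V^+$ that witness exposure, with $D(V^-)<D(V^+)$, and give her $V^-$. These voters contribute at most $2\Delta^2$ in absolute value to $s(a)-s(b)$, however they vote. So the remaining voters can make this difference positive, and can make it negative.

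Changing the remaining votes one at a time, we find a profile where $b$ wins but $a$ needs at most $2\Delta$ more points. Now move the chosen voters from $V^-$ to $V^+$ one at a time. One of them changes the winner from $b$ to $a$. If her two votes rank $a$ above $b$, then $V^+$ dominates $V^-$. Otherwise $V^-$ dominates $V^+$. Apply Lemma 2. ∎

## Manipulation with Pairwise Comparisons

We begin with the ordinary roll call.

**Theorem 1.** *For $n\ge3$, every voting tree has an immune comparison protocol.*

**Proof.** Hold the matches from the bottom up. In each match, ask the voters in turn until it is decided. After the final, ask the remaining comparisons, where all lies are useless.

Suppose voter $i$ prefers $x$ to $y$ and is asked about them. The match is undecided, so the voters not yet asked can answer in a way that makes her decisive. Let $B$ be the set of alternatives below this match in the tree. No earlier match compared alternatives from its two subtrees, or compared a member of $B$ with a non-member. Hence the chosen answers extend to a profile in $E_{-i}$ in which everyone ranks $B$ above all other alternatives.

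Against this profile, the winner of the match wins the election whatever $i$ says later. The truth elects $x$ and every lie elects $y$. Apply Lemma 1. ∎

The next theorem shows that no scoring rule behaves in this way. For plurality and veto, the proof covers arbitrary questions.

**Theorem 2.** *For every scoring rule with $m\ge3$ and all sufficiently large $n$, no comparison protocol is immune. For plurality and veto with $m\ge3$ and all sufficiently large $n$, no public protocol is immune.*

**Proof.** We walk down the tree. Each voter has a *plan* in $E_i$ and answers according to it. We may replace a plan by another member of the current $E_i$. We use the standard fact that the extensions of a partial order are connected by swaps of adjacent alternatives.

**Case 1: $s_1>s_2$.** Call a vote *regular* if $a$ and $b$ receive $s_1$ and $s_2$ in some order. We claim that if $E_i$ contains both a regular and an irregular vote, then $i$ is exposed.

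In a comparison protocol, two such votes differ by an adjacent swap. This swap exchanges $a$ or $b$ with a third alternative and changes its score. So it changes $D$ and preserves the order of $a,b$. Under plurality, a regular vote has $D=\pm1$, whereas an irregular vote has $D=0$ and is equivalent to votes with either order of $a,b$. This proves the claim.

Start with regular plans whose total $D$ is at most $\Delta$ in absolute value. Let $M=2K+2\Delta$. Walk to the first node where $e\le M$ or $\min(F,F')\le K+2\Delta$. At this node $e\ge M$ and $F,F'\ge K$. If $e=M$, stop.

Otherwise, by symmetry, assume $F\le K+2\Delta$. Replace each plan that does not maximize $D$ on $E_i$ by one that does. Each replacement raises the total $D$, so there are at most $K+3\Delta$ of them. From now on $F$ is constant. Walk until $e=M$, and stop. Then $F'\ge M-F\ge K$.

At the stopping node, all but at most $M+K+3\Delta$ voters have only regular votes. For $c\notin\{a,b\}$, a regular vote contributes at least $1$ to $s(a)+s(b)-2s(c)$, and any vote contributes at least $-2\Delta$. For large $n$, only $a$ and $b$ can win, and Lemma 3 applies.

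**Case 2: $s_1=\dots=s_k>s_{k+1}$ with $k\ge2$.** Let $g=s_k-s_{k+1}$, and fix a set $Y$ of $k$ alternatives. Now call a vote *regular* if $Y$ fills its first $k$ positions. Voter $i$ is *unsettled* if $E_i$ contains an irregular vote. For $y\in Y$, she is *$y$-flexible* if $\bar E_i$ contains both a regular vote $V$ with $y$ in position $k$ and the vote $U$ obtained by swapping positions $k$ and $k+1$ of $V$.

An unsettled voter with a regular plan is $y$-flexible for some $y$. In a comparison protocol, this follows from connectivity. Under veto, take $y$ to be the last alternative of an irregular vote.

Initially all plans are regular, and all voters are called *ordinary*. Whenever an unmarked $y\in Y$ has at most $k$ ordinary $y$-flexible voters, we *mark* $y$ and pick one of these voters. Her plan becomes a vote equivalent to her $U$, and she ceases to be ordinary. Such a voter exists: there were at least $k+1$ before the latest answer, that answer removed at most one, and other markings removed at most $k-1$.

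At a leaf, at most $k$ voters would be unsettled. So we can stop at a node with exactly $k^2+k+1$ unsettled voters, after doing its markings. For large $n$, all possible winners there lie in $Y$. At least $k^2+1$ ordinary voters are unsettled, so some alternative has more than $k$ ordinary flexible voters. That alternative is unmarked.

In the profile of plans, marked alternatives score $ns_1-g$ and unmarked ones score $ns_1$. Hence its winner $y$ is unmarked. Take two ordinary $y$-flexible voters and give them their votes $V$, which leaves the scores in $Y$ unchanged. Then move them to their votes $U$ one at a time. The score of $y$ falls to $ns_1-2g$, so one of them changes the winner from $y$ to another member of $Y$.

For this voter $U$ dominates $V$. Indeed, only members of $Y$ can win, and among them $U$ changes only the score of $y$, which $V$ ranks last in $Y$. Apply Lemma 2. ∎

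## Manipulation with Arbitrary Questions

We now use two other questions, each of which leaves the voter's first choice undisclosed.

- A *rotation voter* first announces her *rotation class*, the set of $m$ cyclic shifts of her vote.
- A *swap voter* first announces her vote up to exchanging its first and last alternatives.

**Lemma 4.** *Under a scoring rule, if $\delta$ never decreases as we go down $V$, then voting $U$ is never better than voting $V$. This holds if $U$ exchanges the ends of $V$. Under Borda, it also holds if $U$ is a cyclic shift of $V$.*

**Proof.** If the winner changes from $x$ to $y$, then $\delta(y)>\delta(x)$, so $V$ ranks $x$ above $y$. Exchanging the ends gives $\delta=(-\Delta,0,\dots,0,\Delta)$. Under Borda, moving the first $j$ alternatives to the bottom gives $\delta=j-m$ on them and $\delta=j$ on the rest. ∎

The last statement is the observation of Barbie, Puppe, and Tasnádi. So a rotation class leaves its owner no profitable lie. The next lemma shows that it nevertheless leaves the others very uncertain. Its rounding step is the Shapley–Folkman argument.

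**Lemma 5.** *Under Borda, consider $N$ voters, each confined to a rotation class. Their contribution to each difference $s(x)-s(y)$ is fixed modulo $m$. Let $z\in\mathbb Z^{\mathcal C}$ have all its differences in these residue classes. If $N\ge\operatorname{spread}(z)+2m^3$, then they can vote so that their total score vector is $z$ plus a constant.*

**Proof.** Moving $x$ from the top of a vote to the bottom lowers it by $m$ relative to every other alternative. This proves the first statement.

For each $x$, reserve $2m$ voters and let them rank $x$ first. Subtract their scores from $z$ to obtain $z'$. The number of remaining voters is $N'=N-2m^2\ge\operatorname{spread}(z')$, so $u=z'/N'$ has spread at most $1$.

Consider a remaining voter with cyclic order $x_1,\dots,x_m$. Give the shift that ranks $x_j$ last the weight
$$\pi_j=\frac{1-u(x_j)+u(x_{j+1})}{m},$$
with indices modulo $m$. These weights are nonnegative and sum to $1$. The weighted score difference between $x_j$ and $x_{j+1}$ is $1-m\pi_j=u(x_j)-u(x_{j+1})$. So these voters can fractionally attain $z'$ plus a constant.

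This is a system of $N'+m-1$ linear equations in nonnegative weights. In a basic feasible solution, at most $m-1$ voters use more than one vote. Round their votes arbitrarily. The total score vector, including the reserved voters, is now $z+\varepsilon$, where $\operatorname{spread}(\varepsilon)\le2(m-1)^2$. All differences of $\varepsilon$ are multiples of $m$. For each $x$, let $(\varepsilon(x)-\min\varepsilon)/m<2m$ of its reserved voters move $x$ to the bottom. This makes the error constant. ∎

**Lemma 6.** *Under Borda, let $U\ne V$, and let $X$ be a nonempty proper subset of $\mathcal C$. There are alternatives $u\succ_Vv$ with $\delta(u)<\delta(v)$, exactly one of which is in $X$.*

**Proof.** Join $u$ and $v$ when $u\succ_Vv$ and $\delta(u)<\delta(v)$. We show that this graph is connected. An alternative ranked between the ends of an edge is joined to one of them. So the component $B$ of the top alternative is an initial segment of $V$.

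The sum of $\delta$ over $B$ is therefore at most $0$, and its sum over the complement is at least $0$. If $B\ne\mathcal C$, then, as no edge leaves $B$,
$$0\ge\min_B\delta\ge\max_{\mathcal C\setminus B}\delta\ge0.$$
Together with the two sums, this forces $\delta=0$, contradicting $U\ne V$. ∎

**Theorem 3.** *For $m\ge3$ and $n\ge3m^4$, Borda has an immune public protocol in which each voter speaks at most twice.*

**Proof.** Designate $m^3$ swap voters and $m^2$ *plain* voters. All others are rotation voters. There are four rounds, each in a fixed speaking order.

1. The rotation voters make their first announcements.
2. The swap voters make their first announcements.
3. The plain voters announce their votes.
4. The rotation and swap voters announce their votes.

Lies in round 4 are useless by Lemma 4. We show that every earlier lie is risky. Let voter $i$ have preferences $V$.

Fix votes for $i$ and for the swap and plain voters. Then the other rotation voters can produce any total score differences that have the correct residues modulo $m$ and spread at most $3m$. This follows from Lemma 5, because
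$$n-m^3-m^2-1\ \ge\ 3m+(m^3+m^2+1)(m-1)+2m^3 .$$

**Rounds 1 and 2.** Let $a,b$ be the first two alternatives of $V$. The plain voters have not spoken. Assign $m-1$ of them to each $x\notin\{a,b\}$, and let each begin her vote with $a\succ x\succ b$ or with $a\succ b\succ x$. Her choice changes $s(a)-s(x)$ by one and affects only the scores of $x$ and $b$. So we can set these $m-2$ residues independently.

There is therefore a profile in $E_{-i}$ for which, if $i$ votes $V$, alternative $a$ barely beats every $x\notin\{a,b\}$ and leads $b$ by between $1$ and $m$ points. The truth then elects $a$.

Every $U\ne V$ has $\delta(x)>\delta(a)$ for some $x\notin\{a,b\}$. If $U$ does not rank $a$ first, take $x$ to be last in $V$. Otherwise $\delta(a)=0$, $\delta(b)\le0$, and some other alternative gains. So against this one profile, every lie makes $a$ lose, however it is continued.

**Round 3.** A lie is now a single vote $U\ne V$. By the pigeonhole principle, some $m-1$ swap voters have announced the same pair $X$ of end alternatives. Take $u,v$ from Lemma 6. The two options of each of these voters differ by $m-1$ in $s(u)-s(v)$. Together they can give this difference any residue modulo $m$.

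So there is a profile in $E_{-i}$ for which, if $i$ votes $V$, alternative $u$ barely beats $v$ and leads all others by between $2m$ and $3m$ points. The truth elects $u$. Since $\delta(v)>\delta(u)$ and $\operatorname{spread}(\delta)<2m$, the lie elects $v$, which is worse. Apply Lemma 1. ∎

For three alternatives we can classify all scoring rules. We write $abc$ for $a\succ b\succ c$.

**Theorem 4.** *Let $m=3$. If $0<s_1-s_2\le s_2-s_3$, then the scoring rule $(s_1,s_2,s_3)$ has an immune public protocol for all sufficiently large $n$. Otherwise, for all sufficiently large $n$, it has none.*

**Proof.** Theorems 2 and 3 cover plurality, veto, and Borda. Any other rule can be normalized to $(q,p,0)$ with coprime $0<p<q$ and $2p\ne q$. Propositions 1 and 2 treat the two cases. ∎

**Proposition 1.** *If $p,q$ are coprime and $q/2<p<q$, then $(q,p,0)$ has an immune public protocol for all sufficiently large $n$.*

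**Proof.** Use $q$ rotation voters and $N=n-q$ swap voters, the latter numbered $1,\dots,N$. A swap voter's first announcement is her middle alternative. The rounds are as follows.

1. The swap voters announce their middles, in the order $1,\dots,N$.
2. The rotation voters announce their classes.
3. The rotation voters announce their votes.
4. The swap voters announce their votes, in the order $N,\dots,1$.

**Producing a close race.** Let $S$ be a set of at least $N/3$ swap voters with given middles. Fix all other votes, with total spread bounded independently of $n$. Let $\{u,v,w\}=\mathcal C$, where $w$ is the middle of $N_w\le|S|/2$ members of $S$.

Among the members with middle $u$, let a fraction $p/q$ rank $v$ first. Among those with middle $v$, let a fraction $p/q$ rank $u$ first. Split the rest evenly. Up to bounded errors, $s(u)=s(v)$ and
$$s(u)-s(w)=(2p-q)\left(|S|-\tfrac32N_w\right)\ge|S|/4.$$
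One of the first two groups contains linearly many voters of each orientation. Reversing one of them changes $s(u)-s(v)$ by $\pm q$. With boundedly many reversals we obtain a *$(u,v)$-race*: $u$ wins, $v$ needs at most $q$ more points to beat it, and $w$ trails both by more than $2q$.

The residue of $s(u)-s(v)$ modulo $q$ does not depend on the orientations in $S$. Each rotation class contains two votes whose contributions to this difference differ by $p$ modulo $q$. So any $q-1$ rotation voters who have spoken at most once can set the residue so that $u$ barely beats $v$. We then call the race *tight*.

Let voter $i$ have preferences $V=xyz$. Races are computed with her voting $V$. Her other votes have the following effects.

| $U$ | $\delta(x)$ | $\delta(y)$ | $\delta(z)$ |
|---|---|---|---|
| $xzy$ | $0$ | $-p$ | $p$ |
| $zxy$ | $p-q$ | $-p$ | $q$ |
| $yxz$ | $p-q$ | $q-p$ | $0$ |
| $yzx$ | $-q$ | $q-p$ | $p$ |
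| $zyx$ | $-q$ | $0$ | $q$ |

**Rounds 3 and 4.** The lies $yzx$ and $zyx$ are useless by Lemma 4. The only other lie is $zxy$ in round 3. Let $S$ contain all swap voters. One of $x,y$ is the middle of at most half of them, so a $(y,z)$-race or an $(x,z)$-race is possible. In either race, $zxy$ elects $z$.

**Rounds 1 and 2.** Choose $S$ as follows.

- In round 2, take all swap voters.
- In round 1 with $i\le N/2$, take all swap voters except $i$, and give middle $x$ to those who have not spoken.
- In round 1 with $i>N/2$, take $S=\{1,\dots,i-1\}$. Give the later swap voters the three shifts of one vote in turn, so their total spread is bounded.

If $y$ is the middle of at most half of $S$, produce a tight $(x,z)$-race. Every $U\ne V$ has $\delta(z)>\delta(x)$, so every lie elects $z$. This always applies to the second choice of $S$.

Otherwise, both an $(x,y)$-race and a $(y,z)$-race are possible. Fix the other rotation votes so that the former would be tight. Voter $i$ completes her vote before any member of $S$ speaks again. Her lie therefore determines a vote $U$, independently of the orientations in $S$. If $U$ is $xzy$ or $zxy$, then $\delta(z)-\delta(y)>q$, and she loses in the $(y,z)$-race. In the other cases $\delta(y)>\delta(x)$, and she loses in the tight $(x,y)$-race. Apply Lemma 1. ∎

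**Proposition 2.** *If $0<2p<q$, then for all sufficiently large $n$, the rule $(q,p,0)$ has no immune public protocol.*

**Proof.** Let $\mathcal C=\{a,b,c\}$ and $G(V)=s(V,c)-s(V,b)$.

| $V$ | $acb$ | $abc$ | $cab$ | $cba$ | $bac$ | $bca$ |
|---|---|---|---|---|---|---|
| $D$ | $q$ | $q-p$ | $p$ | $-p$ | $p-q$ | $-q$ |
| $G$ | $p$ | $-p$ | $q$ | $q-p$ | $-q$ | $p-q$ |

The values of $D$ are distinct, so a voter is exposed whenever $E_i$ contains two votes that order $a,b$ alike. The table also shows that every vote satisfies
$$G\le p-q+2(D+q).\tag{1}$$
If only boundedly many sets $E_i$ contain a vote with $c$ first, then $c$ cannot win for large $n$. Its score is at most $pn+O(1)$, which is below the average $(p+q)n/3$.

We walk down the tree with plans, as in Theorem 2. Split the voters as evenly as possible into $n_a$ *$a$-voters* and $n_b$ *$b$-voters*. An $a$-voter starts with plan $acb$. If a question puts $acb$ and $cba$ in one cell and $abc$ in another, she *switches* to plan $abc$ before answering. The $b$-voters follow the same rule with $a$ and $b$ exchanged.

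An $a$-voter's plan always maximizes $D$ on $E_i$. Under the switching rule, if $E_i$ contains $cba$, then it contains both $acb$ and $abc$. If it contains $cab$, then she is exposed because of her plan. The same reasoning applies to $b$-voters. Hence an unexposed voter who has followed the rule cannot rank $c$ first.

Choose an integer $L$ with $(L-2q-K-p)/p>9q(K+p)$.

**Stage 1.** Walk to the first node where $e\le2L$ or $\min(F,F')\le L$. There $e\ge2L$ and $F,F'>L-2q\ge K$. If $e=2L$, then $c$ cannot win and Lemma 3 applies. Otherwise, by symmetry, assume $F\le L$.

**Stage 2.** Give each $b$-voter a permanent plan that maximizes $D$ on her set. Now $F$ changes only when an $a$-voter switches, and then it falls by $p$. Allow switches while $F\ge K+p$, and forbid them afterwards. Thus $F\ge K$ throughout.

Initially $e-F>K$. This quantity falls by at most one per answer and would be negative at a leaf. Stop when $e-F=K$. Then $e,F,F'\ge K$ and $e\le2F\le2L$. By Lemma 3, it remains to show that $c$ cannot win.

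Let $\ell$ be the number of $a$-voters who have switched in either stage. Let $Z$ be the sum of $q+\max_{E_i}D$ over the $b$-voters. Then $F=q(n_a-n_b)-p\ell+Z$, so
$$Z\le F+p\ell+q.\tag{2}$$

**Case 1: $\ell>9qF$.** An unexposed $a$-voter cannot vote $cab$, so all her votes have $G\le q-p$. If she has switched, then she cannot vote $acb$ or $cba$ either, so $G\le-p$. An exposed $a$-voter exceeds the corresponding bound by at most $2q$. Applying (1) to the $b$-voters, and then (2), we find that every consistent profile has
$$
\begin{aligned}
s(c)-s(b)&\le(q-p)(n_a-n_b)-q\ell+2qe+2Z\\
&\le-(q-2p)\ell+3q+4qF+2F\\
&\le-\ell+9qF<0 .
\end{aligned}
$$

**Case 2: $\ell\le9qF$.** If $F<K+p$, then the switches of Stage 2 give $\ell\ge(L-2q-K-p)/p>9qF$, a contradiction. So no switch was ever forbidden, and at most $2L$ of the $a$-voters can rank $c$ first. By (2), $Z$ is bounded independently of $n$. Every $b$-voter with $E_i\ne\{bca\}$ contributes at least $1$ to $Z$. Thus only boundedly many voters can rank $c$ first, and $c$ cannot win. ∎

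## Future Work

For $m\ge4$ and arbitrary questions, we have settled only Borda, plurality, and veto among the scoring rules. It would be interesting to complete this classification, and to treat Copeland, maximin, ranked pairs, and STV. We have not tried to minimize the number of voters in Theorem 3.

Immunity deters only voters who accept no risk, and the profiles that punish a lie in our protocols are near ties that may be improbable. One could ask how likely punishment can be made under a prior on the votes, and which public protocols also withstand coalitions.
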